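# Clique Inequalities for Assignments in Partitioned Hypergraphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borndörfer and Heismann showed that the hypergraph assignment problem (HAP) on a partitioned hypergraph has an extended formulation, of polynomial size for bounded part size, whose LP relaxation satisfies every clique inequality. We give a short proof for the same formulation: the inequalities follow from one extremal choice and one comparison of coefficients. We also replace their reduction of the general HAP to the partitioned case by a subdivision of hyperedges. NP-hardness and APX-hardness for part size two then need no gadget of their own.

**Keywords:** 90C27; hypergraph assignment; clique inequality; configuration; extended formulation.

## 1 Introduction

An assignment pairs the vertices on the two sides of a bipartite graph. A hyperassignment pairs groups of vertices of equal size, and the hypergraph assignment problem asks for a cheapest one. The problem comes from the planning of railway vehicle rotations and was studied in [Borndörfer and Heismann, 2015], cited below as [BH]. Theorem numbers and comparisons refer to the report version of June 2013.

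The main result of [BH] concerns partitioned hypergraphs. For these, a configuration model is a correct integer program (Theorem 5.2 there) whose LP relaxation implies all clique inequalities (Theorem 5.5). Its size is polynomial when the part size is bounded. Moreover, every instance can be transformed into a partitioned one (Theorem 6.1).

We prove these statements directly from the definitions, with the same model and no additional hypotheses. The proof of the clique inequalities keeps the two observations behind the original argument and reduces each to a single step. The transformation is replaced by a simpler construction, which also yields the hardness theorem of [BH]. Outside results are used only for this last application.

Section 2 fixes the notation, and Section 3 reviews earlier arguments. The main theorem is proved in Section 4. Section 5 gives the transformation, and Section 6 derives the hardness results from it.

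## 2 Terminology

The following notions are those of [BH].

**Definition 2.1.** A *bipartite hypergraph* $G=(U,V,E)$ has two disjoint finite *sides* $U,V$ of equal size and a set $E$ of *hyperedges* $e\subseteq U\cup V$ with $|e\cap U|=|e\cap V|\ge 1$. Hyperedges with two vertices are *edges*.

For a subset $W$ of one side, $\delta(W)$ is the set of hyperedges meeting $W$, and $\delta(v):=\delta(\{v\})$. For $x\in\mathbb R^E$ and $F\subseteq E$, put $x(F):=\sum_{e\in F}x_e$.

**Definition 2.2.** A *hyperassignment* is a set $H\subseteq E$ that covers each vertex exactly once. A *clique* is a set $Q\subseteq E$ of pairwise intersecting hyperedges. Its *clique inequality* is $x(Q)\le 1$.

**Problem 2.3 (HAP).**
*Input:* A bipartite hypergraph and costs $c\in\mathbb R^E$.
*Output:* A hyperassignment $H$ minimizing $c(H)$, or the answer that there is none.

**Definition 2.4.** A bipartite hypergraph is *partitioned*, with part size at most $d$, if each side is divided into nonempty *parts* of at most $d$ vertices so that each hyperedge meets just one part on each side.

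**Definition 2.5.** A *configuration* at a part $\Pi$ is a set $C\subseteq\delta(\Pi)$ of pairwise disjoint hyperedges that covers $\Pi$. The configurations at $\Pi$ form the set $\mathcal C_\Pi$, and $\mathcal C:=\bigcup_\Pi\mathcal C_\Pi$.

## 3 Relation to Other Work

The closest earlier proof is that of [BH], and we know of no other for their model. Two observations are taken from it: all members of a clique meet a common part, and a configuration contains at most one of them. The first is a form of the familiar fact that pairwise adjacent edges of a bipartite graph form a star.

In [BH], the first observation is a separate lemma, proved by examining three hyperedges and their parts. The inequality is then obtained by normalizing the configuration weights and splitting the configurations into two classes. Below, an extremal choice finds the part, and the clique inequality is compared directly with one vertex equation.

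The larger saving is in the transformation. The construction in [BH] orders the copies of each vertex $v$, joins them into a path through $|\delta(v)|-1$ additional vertices, and tracks a matching along each path. Ours needs no orderings or paths. It is the hypergraph form of the standard device of subdividing an edge twice. A variant of this device represents triples in the hardness proof of [BH, Theorem 4.1]; we observe that it carries out the general transformation as well.

Other linear programs are known to imply clique inequalities. The protocol of [Yannakakis, 1991] gives one of quasi-polynomial size for stable sets in arbitrary graphs. For matchings in hypergraphs with hyperedges of fixed size, [Chan and Lau, 2012] obtain polynomial size using kernels of intersecting families. Another approach fixes one member of the clique and enumerates the stable sets in its neighborhood, see [Faenza et al., 2015] and [Aprile and Faenza, 2020]. The locally exact relaxations of [Eisenbrand et al., 2026, Lemma 6] do such an enumeration around every bounded set of constraints. These results concern different programs. In particular, the neighborhood approach describes the hyperedges meeting both halves of a given hyperedge jointly, whereas a configuration describes only those meeting one part.

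## 4 Clique Inequalities and the Configuration Model

Let $G$ be a partitioned hypergraph. The model has variables $x\in\mathbb R^E$ and $y\in\mathbb R^{\mathcal C}$:

$$
\begin{aligned}
\text{minimize}\quad &\sum_{e\in E}c_ex_e &&&&\text{(HAP\_ext)}\\
\text{subject to}\quad &x(\delta(v))=1 &&\text{for all }v\in U\cup V, &&\text{(i)}\\
&x_e=\sum_{C\in\mathcal C_\Pi:\ e\in C}y_C &&\text{for all parts }\Pi\text{ and }e\in\delta(\Pi), &&\text{(ii)}\\
&x,y\ge 0, &&&&\text{(iii)}\\
&x,y\text{ integral}. &&&&\text{(iv)}
\end{aligned}
$$

In [BH], the sums in (ii) run over all configurations of one side that contain $e$. These are the same equations, because $e$ meets only one part on that side.

Suppose the part size is at most $d$. A configuration is determined by the hyperedge it uses at each vertex of its part, so $|\mathcal C_\Pi|\le|\delta(\Pi)|^d$. On each side the sets $\delta(\Pi)$ partition $E$. Hence there are at most $|E|+2|E|^d$ variables, and there are $|U|+|V|+2|E|$ equations. The size is thus polynomial for fixed $d$. Some bound on $d$ is needed here, since $K_{d,d}$ with one part per side has $d!$ configurations. The next two theorems hold for every part size.

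**Theorem 4.1** ([BH, Theorem 5.2]). *For a partitioned hypergraph, $(x,y)\mapsto x$ is a cost-preserving bijection from the solutions of* (i)–(iv) *to the incidence vectors of hyperassignments.*

*Proof.* The nonnegative integral solutions of (i) are exactly the incidence vectors of hyperassignments, and the objective is their cost. Fix such a vector $x$, with hyperassignment $H$. At a part $\Pi$, the only configuration contained in $H$ is the nonempty set $H\cap\delta(\Pi)$. Given $y\ge0$, the equations (ii) with $e\notin H$ say precisely that $y_C=0$ for all $C\not\subseteq H$. Those with $e\in H$ then say precisely that $y_C=1$ for all $C\subseteq H$. So $x$ has exactly one extension $y$, and it is integral. ∎

We come to the main theorem. Its proof uses only the definitions.

**Theorem 4.2** ([BH, Theorem 5.5]). *For a partitioned hypergraph, every solution of the LP relaxation* (i)–(iii) *satisfies $x(Q)\le1$ for every clique $Q$.*

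*Proof.* Assume $Q\neq\emptyset$, and choose a part $\Pi$ that meets as many members of $Q$ as possible, say $\Pi\subseteq U$. If some $f\in Q$ missed $\Pi$, all these members would intersect $f$ in $V$, so the part containing $f\cap V$ would meet them and also $f$. Hence $Q\subseteq\delta(\Pi)$.

Take $v\in\Pi$. Each $C\in\mathcal C_\Pi$ consists of disjoint hyperedges and covers $v$, so $|C\cap Q|\le 1=|C\cap\delta(v)|$. Summing (ii) over $Q$ and over $\delta(v)$ gives

$$
x(Q)=\sum_{C\in\mathcal C_\Pi}|C\cap Q|\,y_C\;\le\;\sum_{C\in\mathcal C_\Pi}|C\cap\delta(v)|\,y_C=x(\delta(v))=1.\qquad ∎
$$

The last two equalities hold at every part and say that its configuration weights sum to one. By (ii), the restriction of $x$ to $\delta(\Pi)$ is therefore a convex combination of incidence vectors of configurations. This is [BH, Corollary 5.3].

## 5 Structural Results

Subdividing the hyperedges turns any instance into a partitioned one.

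**Theorem 5.1** ([BH, Theorem 6.1]). *From a HAP instance $(G,c)$ with hyperedges of size at most $2d$, where $d\ge1$, one can construct in polynomial time a partitioned instance $(G',c')$ with part size at most $d$. There is a cost-preserving bijection between their hyperassignments, computable in polynomial time in both directions.*

*Proof.* Keep the vertices of $G$, each as a part by itself. For every $e\in E$ and $w\in e$, add a vertex $w_e$ on the side opposite to $w$. Replace $e$ by

$$
\text{the hyperedge } e^*:=\{w_e:w\in e\}\quad\text{and the edges }\{w,w_e\},\ w\in e.
$$

Make each of the two halves of $e^*$ a part. Both have $|e|/2\le d$ vertices, so the resulting hypergraph $G'$ is bipartite and partitioned as required. Give one of the edges replacing $e$ the cost $c_e$, and give the other edges and $e^*$ cost zero.

The vertex $w_e$ lies only in $e^*$ and in $\{w,w_e\}$. Thus a set $H'$ of hyperedges covers every new vertex exactly once if and only if, for each $e$, it contains either $e^*$ and none of the edges replacing $e$, or all these edges and not $e^*$. Such sets $H'$ correspond bijectively to the subsets of $E$ through

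$$
H=\{e\in E:e^*\notin H'\}.
$$

The sets $H$ and $H'$ have equal cost and cover each old vertex equally often. So one is a hyperassignment exactly when the other is. ∎

As in [BH], applying Theorem 4.2 after the transformation gives the clique inequalities of $G'$. No claim is made about those of the unpartitioned hypergraph $G$.

## 6 Complexity

An instance of 3-dimensional matching consists of disjoint sets $X,Y,Z$ and a set $T$ of triples, each with one element from each set. We use two published facts.

- For $|X|=|Y|=|Z|=n$, deciding whether $T$ contains $n$ disjoint triples is NP-complete [Garey and Johnson, 1979].
- Maximizing the number of disjoint triples is APX-hard even if each element lies in at most three triples. See [Kann, 1991], and [Khanna et al., 1998] for the passage from MAX SNP to APX.

**Corollary 6.1** ([BH, Theorem 4.1]). *On partitioned hypergraphs with part size at most two, deciding whether a hyperassignment exists is NP-hard. The HAP on these hypergraphs is APX-hard, even for feasible instances with costs in $\{0,1\}$.*

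*Proof.* The construction in Theorem 5.1 keeps costs in $\{0,1\}$, so it suffices to treat bipartite hypergraphs with hyperedges of size at most four. For $|X|=|Y|=|Z|=n$, let $Z'=\{z':z\in Z\}$ be a copy of $Z$. Put $U=Z\cup Z'$ and $V=X\cup Y$, and turn each triple $\{x,y,z\}$ into the hyperedge $\{x,y,z,z'\}$. Hyperassignments correspond to sets of $n$ disjoint triples, which proves the first claim.

For the second, start with an instance in which each element lies in at most three triples, and let $\nu$ be its optimum. Delete the elements lying in no triple and pad the smaller sets, so that $|X|=|Y|=|Z|=n\le|T|$. A triple meets at most six others, so greedy selection gives $\nu\ge|T|/7\ge n/7$.

Build the hypergraph above, add all edges between $U$ and $V$, and give every hyperedge cost one. Every set of disjoint triples now extends to a hyperassignment. A hyperassignment using $k$ triples has $2n-2k$ edges and costs $2n-k$. Hence the optimum is $2n-\nu\le13\nu$, and a hyperassignment exceeding it by $s$ yields $\nu-s$ disjoint triples. This is an L-reduction. ∎
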